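# Exact Consensus and Optimal Decentralized Learning using Agent-Wise Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized learning in which every agent broadcasts one vector per round and keeps one momentum buffer. Momentum is known to reduce the time to consensus by a square root. We show that this limit comes from giving all agents the same momentum. On every connected undirected graph, explicit constant weights and constant momenta $\beta_j\in[0,1)$ make heavy-ball consensus reach the **exact** average in twice the radius of the graph. On trees it finishes in exactly the diameter, which no algorithm can beat, whereas a common momentum needs $\Omega(\sqrt N)$ rounds on every tree with $N$ agents. A variant that uses all links converges to the exact average under link failures, without retuning. With stochastic gradients, and a larger momentum at one agent, the same recursion attains the rate $O(1/\sqrt{NK}+\bar D/K)$ on smooth nonconvex problems, where $\bar D$ is the *average* distance between agents. This rate is worst-case optimal and contains no spectral gap, logarithm or heterogeneity term.

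## 1. Introduction

Training over a network without a server usually alternates stochastic gradient steps with averaging among neighbors [2]. The cost of the network then appears through the spectral gap $\gamma$ of a mixing matrix. One line of work optimizes this matrix [3]. A second adds momentum to the averaging, which replaces $1/\gamma$ by $1/\sqrt\gamma$ [4, 5, 6]. Balu et al. [1] brought this idea to deep learning with decentralized momentum SGD (DMSGD):

$$\mathbf x_{k+1}=\Pi\mathbf x_k-\alpha\,\mathbf g_k+\beta\big(\omega I+(1-\omega)\Pi\big)(\mathbf x_k-\mathbf x_{k-1}).\tag{1}$$

The momentum coefficient in (1) is a matrix. This paper asks how fast momentum-accelerated consensus can be when that matrix is chosen well.

The existing answers fall into two groups (Table 1). Accelerated gossip methods pay $1/\sqrt\gamma$, both with a single loop [7] and with inner loops and large batches [8, 9]. This can be exponentially larger than the diameter $D$. Methods that average exactly, or at the speed of the diameter, use more machinery:

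- a schedule of different matrices [8, 10];
- a long stored history [11];
- a separate message for each neighbor [12, 13];
- an additional gradient tracker [14].

We show that the plain heavy-ball recursion is enough. The matrix in (1) is a function of $\Pi$, so it acts on each eigenvector of $\Pi$ separately. We replace it by a diagonal matrix that need not commute with the mixing matrix.

**Table 1.** Comparison of approaches. Transient time is the number of rounds after which the $1/\sqrt{NK}$ term dominates on smooth nonconvex problems.

| Averaging method | Same update in every round | Rounds to accuracy $\varepsilon$ | Complete binary tree |
|---|---|---|---|
| Gossip [3] | Yes | $\tilde O(1/\gamma)$ | $\Omega(N)$ |
| Common momentum [4, 5, 6] | Yes | $\tilde O(1/\sqrt\gamma)$ | $\Omega(\sqrt N)$ |
| Scheduled matrices [10] | No | $2\,\mathrm{rad}(G)$, exact | $O(\log N)$ |
| **This paper** | **Yes** | $2\,\mathrm{rad}(G)$, **exact** | $O(\log N)$ |

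| Learning method | Single loop, batch size one | Transient time |
|---|---|---|
| D-PSGD [2] | Yes | $O(N^3/\gamma^4)$ |
| DSMT [7] | Yes | $O(N^{5/3}/\gamma)$ |
| DeTAG, MG-DSGD [8, 9] | No | $\tilde O(N/\gamma)$ |
| DeFacto [8] | No | $O(ND^2)$ |
| **This paper** | **Yes** | $O(N\bar D^2)$ |

**Our contributions.** We propose *matched DMSGD*, in which agent $j$ uses momentum $1-1/n_j$. Here $n_j$ is the size of its subtree in a spanning tree. We prove that this method averages exactly in finite time (Theorem 1) and that a common momentum can be exponentially slower (Proposition 1). We then show that a variant tolerates link failures (Theorem 2). For learning, we obtain the optimal nonconvex rate with the diameter replaced by the average distance (Theorem 3). The Polyak-Łojasiewicz case is treated in the supplementary materials.

Several ingredients have precedents. Collecting a sum at a root and sending it back is classical, and the bound $2\,\mathrm{rad}(G)$ for time-varying matrices is in [10]. Xin and Khan [15] allow unequal momenta and prove convergence when they are small. Subtree sizes are used as edge weights for Markov chains in [16]. Unequal relaxation parameters can make successive over-relaxation terminate on tridiagonal systems [17]. Our coefficients can be read as impedance matching in a waveguide network [18]. Rates governed by an average delay are known for asynchronous SGD [19]. To our knowledge, what is new is that a constant heavy-ball recursion performs both tree passes with a single broadcast, together with the guarantees that follow from this.

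## 2. Problem Setup and Preliminaries

**Decentralized learning.** Let $G$ be a connected undirected graph on $N\ge2$ agents. It has diameter $D$, radius $\mathrm{rad}(G)\le D$, and average distance $\bar D=N^{-2}\sum_{j,l}\mathrm{dist}(j,l)\le D$. In a round, each agent sends one vector, the same to all its neighbors, and computes at most one stochastic gradient. The agents minimize

$$f(x)=\frac1N\sum_{j=1}^Nf_j(x),\qquad x\in\mathbb R^d,$$

from a common point $x_0$. We write $f^*=\inf f$ and $\Delta=f(x_0)-f^*\in(0,\infty)$.

**Consensus.** In the consensus problem there are no gradients. Agent $j$ starts from $x^j_{-1}=x^j_0=b_j\in\mathbb R$ and must find $\bar b=\frac1N\sum_jb_j$. Vectors are handled coordinatewise. Every exact algorithm needs at least $D$ rounds, because each output depends on every input.

**Definition 1.** Fix a spanning tree of $G$ with root $r$.

- $p(j)$ is the parent of $j$. We set $p(r)=r$.
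- $\mathrm{ch}(j)$ is the set of children of $j$. The root is not its own child.
- $T_j$ consists of $j$ and its descendants, and $n_j=|T_j|$.
- $h_j$ is the depth of $j$, $R=\max_jh_j$ and $\bar h=\frac1N\sum_jh_j$.

We will use the identities

$$\sum_{c\in\mathrm{ch}(j)}n_c=n_j-1,\qquad\sum_j(n_j-1)=N\bar h.\tag{2}$$

Note also that $\bar h\ge1/2$. A breadth-first tree always has $R\le D$. If it is rooted at a center of $G$, then $R=\mathrm{rad}(G)$. If its root minimizes the total distance to the other agents, then $\bar h\le\bar D$. Given the root, the tree and the numbers $n_j$ are found once, in $O(D)$ rounds of scalar messages.

The learning results use three assumptions.

**Assumption 1.** Each $\nabla f_j$ is $L$-Lipschitz.

**Assumption 2.** Stochastic gradients are unbiased and have variance at most $\sigma^2$. The samples are independent across agents and rounds.

**Assumption 3.** For some finite $\zeta$ and all $x$, $\ \frac1N\sum_j\|\nabla f_j(x)-\nabla f(x)\|^2\le\zeta^2$.

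## 3. Proposed Algorithm

The method has a learning rate $\eta>0$ and a parameter $\theta\in(0,1]$. Put $m_j=n_j$ for $j\ne r$ and $m_r=\theta N$. Define

$$\beta_j=\frac{n_j-1}{m_j},\qquad\alpha_j=\frac{\theta\eta}{m_j},\qquad W_{j,p(j)}=\frac{m_j}{m_j+n_j-1},\qquad W_{jc}=\frac{n_c}{m_j+n_j-1}\quad(c\in\mathrm{ch}(j)).\tag{3}$$

All other entries of $W$ are zero. By (2), $W$ is nonnegative and row-stochastic.

> **Algorithm 1: Matched DMSGD**
>
> **Input:** the constants (3) and $x^j_{-1}=x^j_0$.
>
> For $k=0,1,\dots$, every agent $j$ performs:
>
> 1. **Consensus step:** $v^j_k=\sum_lW_{jl}x^l_k$.
> 2. **Momentum step:** $\delta^j_k=v^j_k-x^j_{k-1}$.
> 3. **Local gradient step:** $x^j_{k+1}=v^j_k+\beta_j\delta^j_k-\alpha_jg^j_k$.

For consensus we take $g^j_k=0$ and $\theta=1$, so that $\beta_j=1-1/n_j\in[0,1)$. For learning, $g^j_k$ is a stochastic gradient of $f_j$ at $x^j_k$. Agent $j$ starts sampling in round $R-h_j$ and uses $g^j_k=0$ before then. Lowering $\theta$ raises the momentum of the root alone, possibly above one.

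Let $B=\mathrm{diag}(\beta_j)$ and $A=\mathrm{diag}(\alpha_j)$. In vector form, the update is

$$\mathbf x_{k+1}=\Pi\mathbf x_k-A\mathbf g_k+B(\mathbf x_k-\mathbf x_{k-1}),\qquad\Pi=(I+B)W-B.$$

This is (1) with $\omega=1$ and agent-wise coefficients. The matrix $\Pi$ is over-relaxed, as in second-order diffusion [4].

The analysis rests on one rearrangement. Substituting (3) into the update and using (2) gives

$$x^j_{k+1}-x^{p(j)}_k=\sum_{c\in\mathrm{ch}(j)}\frac{n_c}{m_j}\big(x^c_k-x^j_{k-1}\big)-\alpha_jg^j_k.$$

The differences on the two sides have the same form. With $d^j_k=m_j\big(x^j_k-x^{p(j)}_{k-1}\big)$, we obtain

$$d^j_{k+1}=\sum_{c\in\mathrm{ch}(j)}d^c_k-\theta\eta\,g^j_k,\qquad x^j_{k+1}=x^{p(j)}_k+\frac{d^j_{k+1}}{m_j}.\tag{4}$$

Thus the second-order recursion splits into a sum that travels toward the root and a model that travels away from it. The variables $d^j_k$ are never stored or sent. A child's broadcast contains an echo of its parent's previous broadcast, and the parent's momentum term cancels that echo exactly.

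## 4. Convergence Analysis

**Consensus.** We begin with the main result on averaging.

**Theorem 1 (Exact consensus).** *With $\theta=1$ and no gradients, Algorithm 1 satisfies*

$$x^j_k=\bar b\qquad\text{for all }k\ge R+h_j.$$

*Hence, on every connected graph, heavy-ball consensus with constant stochastic weights and constant momenta in $[0,1)$ can be made exact after $2\,\mathrm{rad}(G)$ rounds. If $G$ is a tree, such constants can be chosen so that it is exact after $D$ rounds, which is optimal among all algorithms.*

*Proof sketch.* The first recursion in (4) empties from the leaves upward. The total that it delivers to the root telescopes to $N(\bar b-b_r)$. After that, each agent copies its parent. Complete proofs of all results are in the supplementary materials. ∎

The next result shows that unequal momenta are essential. It allows negative and nonsymmetric weights, so it covers over-relaxed matrices too.

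**Proposition 1 (Common momentum).** *Let $G$ be a tree with $N\ge4$. Let $\beta,\omega\in\mathbb R$, and let $\Pi$ be a real matrix supported on the edges and the diagonal, with $\Pi\mathbf 1=\mathbf 1$. Suppose that (1) without gradients converges to the average for every input. Then there is an input $\mathbf b\ne0$ with $\bar b=0$ such that*

$$\|\mathbf x_k\|\ge\Big(1-\frac{8k(k+1)}N\Big)\|\mathbf b\|\quad\text{for all }k,\qquad\limsup_k\|\mathbf x_k\|^{1/k}\ge1-\frac4{\sqrt N}.$$

*If $\beta=0$, then also $\|\mathbf x_k\|\ge(1-16k/N)\|\mathbf b\|$.*

**Link failures.** Aggregation along a tree is fragile, and this is a main reason for preferring gossip. Our recursion can keep the robustness of gossip.

Let $\Pi_0$ be any symmetric doubly stochastic matrix on $G$ with diagonal entries at least $1/2$. Let $Y^0$ be the symmetric matrix with $Y^0_{j,p(j)}=Y^0_{p(j),j}=n_j$ and zeros elsewhere. In particular, $Y^0_{rr}=N$. Set $H=R+1$ and $\kappa=1/(16H)$, and replace (3) by

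$$Y=Y^0+\kappa\Pi_0,\qquad s_j=\sum_lY_{jl}=2n_j-1+\kappa,\qquad W_{jl}=\frac{Y_{jl}}{s_j},\qquad\beta_j=\frac{s_j-1}{s_j+1}.\tag{5}$$

Setting $\kappa=0$ would recover (3) with $\theta=1$. When a link is down in some round, each endpoint uses its own current value in place of the missing one. Nothing else changes.

**Theorem 2 (Fault tolerance).** *Run Algorithm 1 without gradients, using the constants (5).*

*(a) Suppose that in every round each link is down with conditional probability at most $1/(16H^2)$, given the past. Then for all $j$ and $k$,*

$$\mathbb E|x^j_k-\bar b|\le10H^2\,2^{-\lfloor k/(2H)\rfloor}\max_{i,l}|b_i-b_l|.$$

*(b) Suppose that links fail arbitrarily, and that the set of working links is eventually constant. Move the weights of the dead links in $\Pi_0$ to its diagonal, and let $\gamma$ be the spectral gap of the resulting matrix. If $\gamma>0$, then every $x^j_k$ converges to $\bar b$, with asymptotic factor at most*

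$$1-\min\{1/(3N),\ \gamma/(64H)\}.$$

**Remark 1.** Part (a) depends on the network only through $R$. On a complete binary tree it allows about $N/\log^2N$ failures in every round. In part (b), any number of tree links may be lost for good, provided the remaining weighted graph is connected.

**Nonconvex functions.** We return to the constants (3). It is convenient to index gradients by sample number. For $t\ge0$, let

$$z^j_t=x^j_{t+R-h_j},\qquad G^j_t=g^j_{t+R-h_j},\qquad w_t=z^r_t,\qquad\bar G^{\,j}_t=\frac1{n_j}\sum_{l\in T_j}G^l_t.$$

For $t<0$, put $z^j_t=x_0$ and $G^j_t=0$. So $z^j_t$ is the point at which agent $j$ draws sample $t$, and $w_t$ is the model of the root. Let $\mathcal A(j)=\{i\ne r:j\in T_i\}$. From (4) one obtains

$$w_{t+1}=w_t-\frac\eta N\sum_lG^l_t,\qquad z^j_t=w_{t-2h_j}-\theta\eta\sum_{i\in\mathcal A(j)}\bar G^{\,i}_{t-1-2(h_j-h_i)}.\tag{6}$$

The root therefore runs minibatch SGD over all $N$ agents, with delayed and slightly perturbed query points.

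Fix $K\ge1$ and $\rho\in(0,1]$. Write $\langle\cdot\rangle$ for the average over $0\le t<K$ with weights proportional to $\rho^{-t}$, and set $[\![u]\!]=\langle\mathbb E\|u_t\|^2\rangle^{1/2}$. Define

$$V_t=\mathbb Ef(w_t)-f^*,\qquad a_t=\frac1N\sum_j\nabla f_j(z^j_t),\qquad\bar e=\frac1N\sum_j[\![z^j-w]\!],$$

$$Q=\frac{2\eta L\sigma^2}N+64\,\theta^2\eta^2L^2(\sigma+R\zeta)^2.$$

**Lemma 1.** *Under Assumptions 1–3, suppose that $\rho^R\ge1/2$ and*

$$\eta L\bar h\le\tfrac1{32},\qquad\theta\eta LR\le\tfrac14.\tag{7}$$

*Then, with $U=[\![\nabla f(w)]\!]^2+[\![a]\!]^2$,*

$$\langle V_{t+1}-V_t\rangle\le-\frac\eta4U+\frac\eta2Q,\qquad L^2\bar e^2\le\frac14U+Q.$$

**Theorem 3.** *Under Assumptions 1–3 and (7), the first $K+R$ rounds of Algorithm 1 produce iterates with*

$$\frac1K\sum_{t=0}^{K-1}\mathbb E\|\nabla f(w_t)\|^2\le\frac{4\Delta}{\eta K}+\frac{4\eta L\sigma^2}N+128\,\theta^2\eta^2L^2(\sigma+R\zeta)^2.\tag{8}$$

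*The consensus error $L^2\bar e^2$, taken with $\rho=1$, obeys the same bound.*

*In particular, let $\eta=\min\big\{1/(32L\bar h),\sqrt{N\Delta/(L\sigma^2K)}\big\}$. Choose $\theta$ so that (7) holds and the last term of (8) is at most $\Delta/(\eta K)$. Then*

$$\frac1K\sum_{t=0}^{K-1}\mathbb E\|\nabla f(w_t)\|^2\le9\sqrt{\frac{L\Delta\sigma^2}{NK}}+\frac{160\,\bar hL\Delta}K.\tag{9}$$

*Proof sketch.* Apply Lemma 1 with $\rho=1$ and telescope. ∎

Choose a breadth-first tree with $\bar h\le\bar D$. By (9), a uniformly chosen iterate satisfies $\mathbb E\|\nabla f\|^2\le\varepsilon^2$ after

$$O\Big(\frac{L\Delta\sigma^2}{N\varepsilon^4}+\frac{\bar DL\Delta}{\varepsilon^2}+D\Big)$$

rounds, whatever the value of $\zeta$.

Lu and De Sa [8] construct graphs with $N$ agents and diameter $D$ on which every zero-respecting method with one sample per agent per round needs $\Omega\big(L\Delta\sigma^2/(N\varepsilon^4)+DL\Delta/\varepsilon^2\big)$ rounds. Our rate is therefore worst-case optimal up to a constant. It improves on their matching upper bound on graphs with $\bar D\ll D$.

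**Remark 2.** With $\theta=1$, all momenta are below one. Even then, the noise terms in (8) do not depend on the graph. The tuning in Theorem 3 permits $\theta=1$ when $\sigma>0$ and $K$ is large.

A smaller $\theta$ costs numerical precision. An error of size $\epsilon$ in the update of agent $j$ is equivalent to a gradient error of size $\epsilon/\alpha_j$. Averaged over the agents, this is at most $(\bar h+1)\epsilon/(\theta\eta)$, compared with $\epsilon/\eta$ for centralized SGD.

## 5. Illustrative Results

We report exact calculations only. No training experiments were run.

First, take a path of five agents rooted at the middle one. The momenta are $(0,\frac12,\frac45,\frac12,0)$, and Algorithm 1 gives the following iterates.

| $k$ | $x^1_k$ | $x^2_k$ | $x^3_k$ | $x^4_k$ | $x^5_k$ |
|---|---|---|---|---|---|
| $-1,\,0$ | 10 | 0 | 0 | 0 | 0 |
| 1 | 0 | 5 | 0 | 0 | 0 |
| 2 | 5 | 0 | 2 | 0 | 0 |
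| 3 | 0 | 2 | 2 | 2 | 0 |
| $\ge4$ | 2 | 2 | 2 | 2 | 2 |

Next, take the complete binary tree with $N=2^{20}-1$. Matched momentum is exact after 38 rounds. By Proposition 1, every convergent choice of $\Pi,\beta,\omega$ in (1) still has more than 98% of its initial error at that time, on some input.

Finally, attach a path of $\lfloor\sqrt N\rfloor$ agents to the center of a star, with $N$ agents in total. Then $D\ge\sqrt N$, while $\bar h\le2$ when the center of the star is the root. The transient time given by the diameter bound is of order $N^2$. Theorem 3 gives $O(N)$, as for a parameter server.

## 6. Conclusions and Future Work

With one momentum coefficient per agent, heavy-ball consensus becomes exact in finite time. It is optimal on trees and within a factor of two on every connected graph. The same recursion gives an optimal nonconvex learning method with one broadcast, one buffer and one sample per round.

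The construction needs bidirectional links and a one-time choice of spanning tree. Fault tolerance is proved here only for consensus. Open directions include learning under link failures, directed graphs, and coefficients that adapt as the graph changes.

---

## Supplementary Materials

### S.1 Proof for Consensus

**Proof of Theorem 1.** Here $m_j=n_j$ for all $j$, and $d^j_0=n_j(b_j-b_{p(j)})$. Iterating (4) gives

$$d^j_k=\sum_{l\in T_j:\ h_l=h_j+k}d^l_0.\tag{10}$$

This vanishes for $k>R-h_j$. Hence, for $k\ge R$,

$$N(x^r_k-b_r)=\sum_{s=1}^Rd^r_s=\sum_{l\ne r}n_l(b_l-b_{p(l)})=\sum_i\ \sum_{l\ne r:\ i\in T_l}(b_l-b_{p(l)})=\sum_i(b_i-b_r).$$

The last step telescopes along the path from $i$ to $r$. So $x^r_k=\bar b$ for $k\ge R$.

For $j\ne r$ and $k\ge R+h_j$, we have $d^j_k=0$, and therefore $x^j_k=x^{p(j)}_{k-1}$. Induction on the depth proves the first claim. A breadth-first tree rooted at a center gives $2\,\mathrm{rad}(G)$ rounds.

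Now let $G$ be a tree. If $D$ is even, then $D=2\,\mathrm{rad}(G)$ and we are done.

If $D=2R'+1$, delete the central edge $r_1r_2$. This leaves two trees of height $R'$, rooted at $r_1$ and $r_2$. Define the subtree sizes within these two trees. The other agents update as before, and the two roots use

$$x^{r_i}_{k+1}=y_k+\sum_{c\in\mathrm{ch}(r_i)}\frac{n_c}{n_{r_i}}\big(x^c_k-x^{r_i}_{k-1}\big),\qquad y_k=\frac{n_{r_1}x^{r_1}_k+n_{r_2}x^{r_2}_k}N.$$

This is a step of Algorithm 1 with momentum $1-1/n_{r_i}$ and a stochastic row of weights. It implies

$$N(y_{k+1}-y_k)=\sum_{c\in\mathrm{ch}(r_1)\cup\mathrm{ch}(r_2)}d^c_k.$$

Formula (10) still holds away from the two roots. The same telescoping, applied in each half, gives $y_k=\bar b$ for $k\ge R'$. The children of the roots have $d^c_k=0$ for $k\ge R'$. So both roots hold $\bar b$ from time $R'+1$, and all agents hold it from time $2R'+1=D$. ∎

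**Proof of Proposition 1.** We have $\mathbf x_k=P_k(\Pi)\mathbf b$ for polynomials $P_k$. The limit $\frac1N\mathbf 1\mathbf 1^\top$ of $P_k(\Pi)$ commutes with $\Pi$, so $\mathbf 1^\top\Pi=\mathbf 1^\top$.

For an edge $jl$, let $S$ be the side of the tree that contains $j$. Subtracting the column sums over $S$ from the row sums over $S$ gives $\Pi_{jl}=\Pi_{lj}$. Thus $\Pi$ is symmetric.

Let $\mathbf b\perp\mathbf 1$ be an eigenvector of $I-\Pi$ with eigenvalue $\nu$. Then $\mathbf x_k=u_k\mathbf b$, where

$$u_{-1}=u_0=1,\qquad u_{k+1}=(1-\nu+c)u_k-cu_{k-1},\qquad c=\beta\big(1-(1-\omega)\nu\big).$$

By assumption $u_k\to0$. This excludes $\nu=0$, for which $u_k\equiv1$. The characteristic roots $\lambda_1,\lambda_2$, in either order, satisfy

$$(1-\lambda_1)(1-\lambda_2)=\nu,\qquad u_k-\lambda_2u_{k-1}=\lambda_1^k(1-\lambda_2).$$

It follows that $|\lambda_1|,|\lambda_2|<1$. The roots are real or conjugate, so $0<\nu<4$. One root lies within $\sqrt\nu$ of $1$, so $\limsup|u_k|^{1/k}\ge1-\sqrt\nu$.

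The sequence $1-u_k$ solves the same recursion with zero initial values and constant forcing $\nu$. Therefore

$$|1-u_k|=\nu\,\Big|\sum_{i,i'\ge0,\ i+i'<k}\lambda_1^i\lambda_2^{i'}\Big|\le\frac{\nu k(k+1)}2.$$

If $\beta=0$, one root is zero and the bound improves to $\nu k$.

It remains to find an eigenvalue $\nu\le16/N$. We have shown that $0\preceq I-\Pi\preceq4I$. In particular, each edge weight $\Pi_{jl}=\mathbf 1_S^\top(I-\Pi)\mathbf 1_S$ is nonnegative, and the edge weights at any vertex sum to at most $4$.

Let $o$ be a centroid, so that every component of $G-o$ has at most $N/2$ vertices. If some component has at least $N/4$ vertices, call it $S_1$. Otherwise, collect components into $S_1$ until its size first reaches $N/4$. In both cases $N/4\le|S_1|\le N/2$. The other components form a set $S_2$ with $|S_2|\ge N/2-1\ge N/4$.

Let $\mathbf v=\mathbf 1_{S_1}/|S_1|-\mathbf 1_{S_2}/|S_2|$ and $n=\min(|S_1|,|S_2|)$. Then $\mathbf v\perp\mathbf 1$ and $\|\mathbf v\|^2\ge1/n$. Only the edges at $o$ contribute to $\mathbf v^\top(I-\Pi)\mathbf v$, so this quantity is at most $4/n^2$. The Rayleigh quotient is at most $4/n\le16/N$. ∎

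### S.2 Proof for Theorem 2

Let $Y^{(k)}$ be $Y$ with the weights of the links that are down in round $k$ moved to the diagonal. It is symmetric and nonnegative, with row sums $s_j$. The update reads

$$(s_j+1)x^j_{k+1}=2(Y^{(k)}\mathbf x_k)_j-(s_j-1)x^j_{k-1}.\tag{11}$$

Summing over $j$ shows that, for every pattern of failures and every $k$,

$$\sum_j\big[(s_j+1)x^j_k-(s_j-1)x^j_{k-1}\big]=2N\bar b.\tag{12}$$

**Part (a).** Put $q=1/(16H^2)$ and $M=\max_{i,l}|b_i-b_l|$. For $k\ge0$, define

$$\Omega_k=\max\big\{\mathbb E|x^j_t-x^l_{t'}|:\ \text{all }j,l,\ \ t,t'\in\{k-1,k\}\big\}.$$

Let $\Omega_k=0$ for $k<0$. With $d^j_k=n_j(x^j_k-x^{p(j)}_{k-1})$, equation (11) becomes

$$d^j_{k+1}=\sum_{c\in\mathrm{ch}(j)}d^c_k+\phi^j_k,$$

where

$$\phi^j_k=\sum_{l:\ jl\text{ down}}Y^0_{jl}(x^j_k-x^l_k)+\kappa\sum_{l:\ jl\text{ up}}(\Pi_0)_{jl}(x^l_k-x^j_k)-\frac\kappa2\big(x^j_{k+1}-2x^j_k+x^j_{k-1}\big).$$

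The past determines $\mathbf x_k$, and row $j$ of $Y^0$ sums to less than $2n_j$. Hence

$$\mathbb E|\phi^j_k|\le(2qn_j+2\kappa)\max(\Omega_k,\Omega_{k+1}).$$

Unrolling the recursion writes $d^j_k$ as the sum (10) plus at most one term $\phi^l_t$ for each $l\in T_j$, with $k-H\le t<k$. The subtrees in (10) are disjoint. So that sum has absolute value at most $n_jM$, and it vanishes for $k\ge H$.

Also $\sum_{l\in T_j}n_l\le Hn_j$, because each vertex lies in at most $H$ subtrees. Since $2qH+2\kappa=1/(4H)$, we get

$$\mathbb E\big|x^j_k-x^{p(j)}_{k-1}\big|\le M\,\mathbf 1_{k<H}+\frac1{4H}\max_{k-H\le t\le k}\Omega_t.\tag{13}$$

Now follow parents backward in time. If $k\ge H$, each of $x^j_k$ and $x^j_{k-1}$ is linked to $x^r_{k-H}$ by at most $H$ differences of the form (13), at times in $(k-H,k]$. If $k<H$, each is linked in the same way to some input $b_i$. Therefore

$$\Omega_k\le(2H+1)M\,\mathbf 1_{k<2H}+\frac12\max_{k-2H\le t\le k}\Omega_t.$$

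Taking the maximum over $k<2H$ gives $\Omega_k\le2(2H+1)M\le5HM$ in that range. For $k\ge2H$, the inequality implies $\Omega_k\le\frac12\max_{k-2H\le t<k}\Omega_t$. By induction,

$$\Omega_k\le5HM\,2^{-\lfloor k/(2H)\rfloor}.$$

Finally, (12) can be written as

$$\bar b=\frac1N\sum_lx^l_k+\frac1{2N}\sum_l(s_l-1)(x^l_k-x^l_{k-1}).$$

By (2), $\frac1{2N}\sum_l(s_l-1)=\bar h+\kappa/2$. So $\mathbb E|x^j_k-\bar b|\le(1+\bar h+\kappa/2)\Omega_k\le2H\Omega_k$, which proves (a).

**Part (b).** Subtract $\bar b$ from all iterates. Let $\hat Y$ be the final value of $Y^{(k)}$, and let $\hat\Pi_0$ be the corresponding version of $\Pi_0$. Let $\Sigma=\mathrm{diag}(s_j)$.

The matrix $\hat\Pi_0$ is positive semidefinite by diagonal dominance. So are the contributions of $Y^0$ to $\Sigma\pm\hat Y$. Hence

$$\Sigma-\hat Y\succeq\kappa(I-\hat\Pi_0),\qquad\Sigma+\hat Y\succeq\kappa I.\tag{14}$$

The pair $(\mathbf x_k,\mathbf x_{k-1})$ eventually evolves by a fixed linear map on the invariant subspace where the left side of (12) is zero. Let $\lambda$ be an eigenvalue of this restricted map. Its eigenvector has the form $(\lambda\mathbf u,\mathbf u)$, and we take $\|\mathbf u\|=1$.

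Put $s=\mathbf u^*\Sigma\mathbf u\in[1,2N]$ and $y=\mathbf u^*\hat Y\mathbf u\in\mathbb R$. By (11),

$$(s+1)\lambda^2-2y\lambda+(s-1)=0.$$

If $\lambda$ is not real, then $|\lambda|^2=(s-1)/(s+1)$, and so $|\lambda|\le1-1/(3N)$. The same bound holds if $-\frac12\le\lambda\le1-1/(3N)$. For the remaining real cases, rewrite the quadratic as

$$1-\lambda^2=s(1+\lambda)^2-2\lambda(s+y)=s(1-\lambda)^2+2\lambda(s-y).$$

If $\lambda<-\frac12$, the first form and (14) give $1-\lambda^2\ge\kappa$.

If $\lambda>1-1/(3N)$, the second form gives $\lambda\le1$. The constraint from (12) says that $\sum_jc_ju_j=0$, where $c_j=2-(1-\lambda)(s_j+1)\in[1,2]$. With $\bar u$ the mean of $\mathbf u$, it follows that

$$1\le\sum_jc_j|u_j|^2\le\sum_jc_j|u_j-\bar u|^2\le2\|\mathbf u-\bar u\mathbf 1\|^2.$$

By (14), $s-y\ge\kappa\gamma/2$, and so $1-\lambda^2\ge\kappa\gamma/2$.

Since $\gamma\le1$, both remaining cases give $1-|\lambda|\ge\kappa\gamma/4=\gamma/(64H)$. This bounds the spectral radius as claimed. ∎

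### S.3 Derivation for Eq. (6)

All agents start at $x_0$, so $d^j_0=0$. Set $x^j_k=x_0$ and $g^j_k=0$ for $k<0$. Unrolling (4) gives

$$d^j_{k+1}=-\theta\eta\sum_{l\in T_j}g^l_{k-(h_l-h_j)}=-\theta\eta\,n_j\,\bar G^{\,j}_{k-R+h_j}.$$

For the root, take $k=t+R$ and divide by $m_r=\theta N$. This is the first identity in (6).

For $j\ne r$, take $k+1=t+R-h_j$. Since $h_{p(j)}=h_j-1$, we obtain

$$z^j_t=z^{p(j)}_{t-2}-\theta\eta\,\bar G^{\,j}_{t-1}.$$

Iterating up to the root gives the second identity. ∎

### S.4 Proof for Lemma 1 and Theorem 3

**Proof of Lemma 1.** By (6) and induction, $z^j_t$ depends only on samples numbered below $t$, and it has a finite second moment. Let $\xi^j_t=G^j_t-\nabla f_j(z^j_t)$. By Assumption 2, these vectors are conditionally centered. They are pairwise orthogonal in $L^2$ over all pairs $(j,t)$, and $\mathbb E\|\xi^j_t\|^2\le\sigma^2$. In the sums below, gradient and noise terms with a negative index are zero.

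If a sequence vanishes at negative indices, delaying it by $s\le2R$ steps multiplies $[\![\cdot]\!]$ by at most $\rho^{-s/2}\le2$.

*Step 1: the consensus error.* By (6),

$$z^j_t-w_t=\frac\eta N\sum_{s=1}^{2h_j}\sum_lG^l_{t-s}-\theta\eta\sum_{i\in\mathcal A(j)}\bar G^{\,i}_{t-1-2(h_j-h_i)}.$$

In the second sum, different $i$ have different sample indices, so their noise parts are orthogonal. We split each sum into a gradient part and a noise part. We bound the gradient parts by the triangle inequality and the noise parts by orthogonality:

$$[\![z^j-w]\!]\le4\eta h_j[\![a]\!]+\eta\sigma\sqrt{\frac{2h_j}N}+\theta\eta\sigma\Big(\sum_{i\in\mathcal A(j)}\frac1{n_i}\Big)^{1/2}+2\theta\eta\sum_{i\in\mathcal A(j)}\frac1{n_i}\sum_{l\in T_i}[\![\nabla f_l(z^l)]\!].$$

Now average over $j$. Each $i\ne r$ belongs to $\mathcal A(j)$ for exactly $n_i$ agents $j$, which cancels the factors $1/n_i$. Each $l$ belongs to $T_i$ for exactly $h_l$ agents $i\ne r$. Using Jensen's inequality for the square roots, we get

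$$\bar e\le4\eta\bar h[\![a]\!]+\eta\sigma\sqrt{\frac{2\bar h}N}+\theta\eta\sigma+\frac{2\theta\eta}N\sum_lh_l[\![\nabla f_l(z^l)]\!].$$

By Assumption 1,

$$[\![\nabla f_l(z^l)]\!]\le[\![\nabla f(w)]\!]+[\![\nabla f_l(w)-\nabla f(w)]\!]+L[\![z^l-w]\!].$$

Assumption 3 and the Cauchy–Schwarz inequality then give

$$\frac1N\sum_lh_l[\![\nabla f_l(z^l)]\!]\le\bar h[\![\nabla f(w)]\!]+R\zeta+LR\bar e.$$

By (7), $2\theta\eta LR\le\frac12$, so the term in $\bar e$ can be absorbed on the left. Using also $\eta L\bar h\le\frac1{32}$ and $\theta\le1$,

$$L\bar e\le\frac14[\![a]\!]+\frac18[\![\nabla f(w)]\!]+2\eta L\sigma\sqrt{\frac{2\bar h}N}+4\theta\eta L(\sigma+R\zeta).$$

The square of a sum of four terms is at most four times the sum of their squares. Using $32\eta L\bar h\le1$ once more,

$$L^2\bar e^2\le\frac14U+\frac{\eta L\sigma^2}N+64\theta^2\eta^2L^2(\sigma+R\zeta)^2=\frac14U+Q-\frac{\eta L\sigma^2}N.\tag{15}$$

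This proves the second claim of the lemma.

*Step 2: descent.* Smoothness and the first identity in (6) give

$$V_{t+1}-V_t\le-\eta\,\mathbb E\big[\nabla f(w_t)^\top a_t\big]+\frac{\eta^2L}2\Big(\mathbb E\|a_t\|^2+\frac{\sigma^2}N\Big).$$

Apply $2u^\top v=\|u\|^2+\|v\|^2-\|u-v\|^2$ and average over $t$. Since $[\![a-\nabla f(w)]\!]\le L\bar e$,

$$\frac2\eta\langle V_{t+1}-V_t\rangle\le-(1-\eta L)U+L^2\bar e^2+\frac{\eta L\sigma^2}N.$$

Because $\bar h\ge\frac12$, we have $\eta L\le\frac1{16}$. By (15), the right side is at most $-\frac12U+Q$. This proves the first claim. ∎

**Proof of Theorem 3.** Take $\rho=1$. Then $\langle V_{t+1}-V_t\rangle\ge-\Delta/K$, and Lemma 1 gives

$$U\le\frac{4\Delta}{\eta K}+2Q.$$

This proves (8). The consensus error satisfies $L^2\bar e^2\le\frac14U+Q\le\frac{4\Delta}{\eta K}+2Q$.

With the stated tuning, the right side of (8) is at most $\frac{5\Delta}{\eta K}+\frac{4\eta L\sigma^2}N$. We have

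$$\frac1\eta\le32L\bar h+\sqrt{\frac{L\sigma^2K}{N\Delta}},\qquad\frac{\eta L\sigma^2}N\le\sqrt{\frac{L\Delta\sigma^2}{NK}}.$$

Substituting these two bounds gives (9). ∎

### S.5 Analysis for Strongly Convex and Polyak-Łojasiewicz Functions

We say that $f$ satisfies the Polyak-Łojasiewicz inequality with constant $\mu>0$ if $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$. Every $\mu$-strongly convex function satisfies it. We impose it only on the average $f$.

**Theorem 4.** *Suppose that Assumptions 1–3 and (7) hold, that $f$ satisfies the Polyak-Łojasiewicz inequality, and that $\mu\eta R\le1$. Then, for all $K\ge1$,*

$$\mathbb Ef(w_K)-f^*\le\Big(1-\frac{\mu\eta}2\Big)^K\Delta+\frac{2\eta L\sigma^2}{\mu N}+\frac{64\,\theta^2\eta^2L^2(\sigma+R\zeta)^2}\mu.$$

**Proof.** Take $\rho=1-\mu\eta/2$. Bernoulli's inequality gives $\rho^R\ge\frac12$, so Lemma 1 applies. Since $U\ge2\mu\langle V_t\rangle$, it yields $\langle V_{t+1}-\rho V_t\rangle\le\eta Q/2$. The weighted sum telescopes:

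$$\rho^{1-K}V_K-\rho V_0\le\frac{\eta Q}2\sum_{t=0}^{K-1}\rho^{-t}.$$

Multiplying by $\rho^{K-1}$ gives $V_K\le\rho^K\Delta+\frac{\eta Q}{2(1-\rho)}=\rho^K\Delta+Q/\mu$. ∎

With exact gradients, take $\eta=\min\{1/(32L\bar h),1/(\mu R)\}$ and $\theta$ small enough. On a breadth-first tree with $\bar h\le\bar D$, any accuracy $\varepsilon\le\Delta/2$ is then reached in $O\big((\bar DL/\mu+D)\log(\Delta/\varepsilon)\big)$ rounds.
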